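# A Nearly Tight Lower Bound on Linear Criteria for Matrix Completion with Uncertain Column Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure tensor of Mo, Chen, Khong and Qiu decides whether a $(0,1)$-matrix with prescribed line sums and zeros exists. It uses $(T/\lambda+1)^\lambda$ inequalities when the $T$ columns form $\lambda$ equal blocks, with the same prescribed zeros throughout each block. For fixed $\lambda$ and known column sums, a flow formulation needs only $O(T^2)$ inequalities. We show that this saving disappears when the column sums are uncertain. The tensor condition remains exact. In the worst case, for fixed $\lambda$ and large $T$, every exact linear description of the feasible demands needs $T^{\lambda-O(\sqrt{\lambda\log\lambda})}$ inequalities, even with auxiliary variables. This holds for arbitrary zero patterns when the column sums lie in intervals and have a known total. It also holds for differentiated energy services when some loads schedule themselves. Under interval uncertainty, the feasible region of the minimum purchase problem can require $T^{\Omega(\lambda)}$ inequalities. These bounds use no complexity assumption.

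## 1. Introduction

Resources are often promised before their availability is known. A charging operator signs contracts today and learns its supply tomorrow. It therefore needs a description of the contracts that it can honor in every eventuality, preferably one small enough to place inside a planning program.

For a known supply, this is a matrix completion problem. Rows are loads, columns are time slots, and prescribed zeros mark the slots that a load cannot use. Gale [2] and Ryser [3] settled the case without prescribed zeros. General patterns admit a test with exponentially many inequalities [4], and staircase patterns are treated in [5]. Mo, Chen, Khong and Qiu [1] showed that a pattern with $\lambda$ blocks of identical columns is governed by a tensor of order $\lambda$. They applied it to supply/demand matching and minimum purchase in differentiated energy services.

How far can the size of this tensor be reduced? With a known supply, the flow formulation brings the exponent of $T$ down from $\lambda$ to at most two, so no lower bound near the tensor size is possible. We therefore study the extension proposed at the end of [1], in which line sums are uncertain; see also [6]. Related robust network problems are coNP-hard [7], but hardness does not determine the exponent.

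We prove that under uncertainty the exponent $\lambda$ is optimal up to a factor $1-o(1)$. Put

$$e(\mu)=\max\Big\{\mu/2,\ \mu-7\big\lceil\sqrt{\mu\ln\mu}\,\big\rceil-3\Big\}.$$

In the table below, an exponent $\alpha$ means that some instances require $T^{\alpha-o(1)}$ linear inequalities, whatever real auxiliary variables are used. Here $\lambda$ is fixed, $\mu\ge3$, and $T\to\infty$. In every case the tensor gives the upper bound $O(T^\lambda)$.

| Service windows | Uncertainty | $\mu$ | Exponent for demands | Exponent for supplies |
|---|---|---|---|---|
| arbitrary | intervals of one width, known total | $\lambda-1$ | $e(\mu)$ | $\mu/4$ |
| consecutive | self-scheduled loads | $\lambda$ | $e(\mu)$ | not treated |
| consecutive | intervals of block-dependent width, known total | $\lceil\lambda/2\rceil-1$ | $e(\mu)$ | $\mu/4$ |

The closest earlier lower bounds concern extended formulations [8], in particular those of correlation polytopes [9], [10]. Embedding one Boolean variable per block would give a bound that does not grow with $T$. We use instead the lifting method of Chan, Lee, Raghavendra and Steurer [11], in the form developed in [12, Section 7]. We apply it to Tseitin's parity constraints [13], whose connections with treewidth and extension complexity are known [15], [16]. Section 2 adapts these tools, and we claim no novelty for their underlying ideas.

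Two obstacles are specific to the structure tensor. First, loads contribute only convex functions to it. We cancel this curvature using the uncertain supply. Second, a load sees only a sum of tensor indices. The classical way to recover two numbers from their sum, a Sidon set [17], loses half the exponent. We construct an encoding that loses only $O(\sqrt{\lambda\log\lambda})$.

Section 2 collects the tools. Section 3 proves the bound for general patterns, Section 4 treats energy services and minimum purchase, and Section 5 lists the remaining gaps.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$, $[a]^+=\max\{a,0\}$ and $y(A)=\sum_{i\in A}y_i$. The indicator of an assertion is $\mathbf 1(\cdot)$. Expectations are over uniform distributions. Implied constants may depend on $\lambda$, except in exponents and in Corollary 15.

## 2. Preliminary

### 2.1 Linear Criteria

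**Definition 1.** A *linear criterion of size $R$* for $\mathcal Z\subseteq\mathbb Z^n$ consists of $R$ linear inequalities and any number of linear equations in a vector $v$ and auxiliary real variables. For every $v\in\mathbb Z^n$, the system must be solvable exactly when $v\in\mathcal Z$.

The coefficients are arbitrary real numbers, and nothing is required at fractional $v$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next lemma is Yannakakis' factorization argument [8], preceded by a rounding step.

**Lemma 2.** *Let $\mathcal Z$ have a linear criterion of size $R$. Take finitely many points $v_\theta\in\mathcal Z$ and affine functions $\ell_s$ that are nonnegative on $\mathcal Z$. Suppose that a cube $\mathcal C=v_*+[0,5]^n$, with $v_*\in\mathbb Z^n$, has all its integer points in $\mathcal Z$, and that every $\ell_s$ is at most $2\Delta$ on $\mathcal C$. Then the matrix $(\ell_s(v_\theta)+\Delta/2)_{s,\theta}$ has nonnegative rank at most $R+1$.*

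**Proof.** Let $\mathcal P$ be the polyhedron of real $v$ for which the system is solvable. It contains $\mathcal C$. For $v\in\mathcal P$, the set $\frac45v+\frac15\mathcal C$ is a closed unit cube in $\mathcal P$. It contains an integer point, which must belong to $\mathcal Z$. Hence $4\ell_s(v)+2\Delta\ge0$.

Thus $\ell_s+\Delta/2\ge0$ on $\mathcal P$. By Farkas' lemma, on the solutions of the system this function is a nonnegative combination of the $R$ slacks and the constant $1$. Evaluate it at one solution for each $v_\theta$. ∎

### 2.2 Parity Matrices

We need the following notion of Seymour and Thomas [14].

**Definition 3.** A *haven of order $k$* in a graph $G=(V,\mathcal E)$ assigns to every $S\subseteq V$ with $|S|<k$ a component $\beta(S)$ of $G-S$, such that $\beta(S')\subseteq\beta(S)$ whenever $S\subseteq S'$.

Fix a graph with a haven of order $k\ge3$ and a vertex $v_0\in\beta(\emptyset)$. This vertex is not isolated, since $\beta(\{v_0\})\subseteq\beta(\emptyset)$. Prescribe odd parity at $v_0$ and even parity elsewhere. Let $\Sigma_v$ be the set of $0/1$ labelings of the edges at $v$ with the prescribed parity.

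For $\xi\in\prod_v\Sigma_v$, let $\delta(\xi)$ count the edges labeled differently by their two ends. The sum of all labels is odd, so $\delta(\xi)\ge1$.

A *table* $\theta$ has a value $\theta_{v,j}\in\Sigma_v$ in each cell $(v,j)\in V\times[q]$. A vector $s\in[q]^V$ selects $\theta[s]=(\theta_{v,s_v})_{v\in V}$. Define

$$M_q(s,\theta)=\delta(\theta[s])-\tfrac12 .$$

**Lemma 4.** *For fixed $G$, the nonnegative rank of $M_q$ is $\Omega((q/\log q)^k)$.*

**Proof.** *1) Construct a signed density.* For $u\in\beta(\emptyset)$, choose uniformly a labeling of $\mathcal E$ that has the prescribed parity at every vertex except $u$. A path from $v_0$ to $u$ shows that such labelings exist.

If $|S|<k$ and $u\in\beta(S)$, this induces a distribution on $\prod_{v\in S}\Sigma_v$. Let $\rho_S$ be its density relative to the uniform distribution. It does not depend on $u$, because flipping the labels along a path inside $\beta(S)$ moves the exceptional vertex without changing an edge incident with $S$. By the haven property, these distributions have consistent marginals. Put

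$$\rho=\sum_{|S|<k}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\rho_{S'} .$$

Let $|S_0|<k$. Conditioning on $\xi_{S_0}$ replaces $\rho_{S'}$ by $\rho_{S'\cap S_0}$. The inner sum then cancels unless $S\subseteq S_0$, and Möbius inversion gives

$$\mathbb E[\rho\mid\xi_{S_0}]=\rho_{S_0}\ge0. \tag{1}$$

The ends of an edge $uv$ always agree under $\rho_{\{u,v\}}$. Hence $\mathbb E\rho=1$ and $\mathbb E[\rho\delta]=0$, so

$$\mathbb E_{s,\theta}\big[\rho(\theta[s])M_q(s,\theta)\big]=-\tfrac12 . \tag{2}$$

*2) Test a factorization.* Suppose that $M_q=\sum_{i=1}^R a_i(s)b_i(\theta)$ with nonnegative factors, normalized by $\mathbb Eb_i=1$. We may assume $R\le q^k$. Let $\kappa\ge1$ bound both $|\rho|$ and $\delta$, and put $\eta=1/(8\kappa^2)$. Averaging over either argument gives

$$\sum_i a_i(s)\le\kappa,\qquad \sum_i(\mathbb Ea_i)\,b_i(\theta)\le\kappa .$$

The terms with $\mathbb Ea_i\le\eta/R$ together contribute at least $-\kappa\eta$ to (2).

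For any other term, $b=b_i$ is at most $\kappa R/\eta$. For a set $J$ of cells, put $b^J=\mathbb E[b\mid\theta_J]$ and $K(J)=\mathbb E[b^J\ln b^J]$. Then $0\le K(J)\le\ln(\kappa R/\eta)$. Let $C_s$ be the set of cells selected by $s$. Start with $J=\emptyset$, and add some $C_s$ to $J$ as long as this increases $K$ by more than $\eta^2/2$. The process ends with $|J|=O(\log q)$.

The difference $K(J\cup C_s)-K(J)$ is the relative entropy of $b^{J\cup C_s}$ with respect to $b^J$. Pinsker's inequality therefore gives $\mathbb E|b^{J\cup C_s}-b^J|\le\eta$ for every $s$. Consequently,

$$\mathbb E_\theta[\rho(\theta[s])\,b]\ \ge\ \mathbb E_\theta[\rho(\theta[s])\,b^J]-\kappa\eta .$$

By (1), the expectation on the right is nonnegative if $|C_s\cap J|<k$. Otherwise it is at least $-\kappa$, and this happens for a fraction at most $2^{|V|}(|J|/q)^k$ of all $s$. Summing over the terms in (2) yields

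$$-\tfrac12\ \ge\ -\kappa\eta-\kappa^2\eta-\kappa^2R\cdot O\big((\log q/q)^k\big).$$

Since $\kappa\eta+\kappa^2\eta\le\frac14$, the claim follows. ∎

## 3. $(0,1)$-Matrix Completion with Uncertain Column Sums

In this section, we extend the tensor condition to uncertain column sums and show that its exponent is nearly optimal.

### 3.1 Mathematical Model

Divide $T=\lambda m$ slots into $\lambda$ consecutive blocks of length $m$. A *window* is a nonempty set $A\subseteq[\lambda]$. A *load of type $(A,r)$*, where $1\le r\le m|A|$, is a $(0,1)$-row to be filled with exactly $r$ ones, all in the blocks of $A$.

Given a family $\mathcal W$ of windows, a *demand* $z$ lists the number $z_{A,r}\in\mathbb N$ of loads of each type with $A\in\mathcal W$. A supply $h\in\mathbb Z^T$ is *adequate* if the rows can be filled with column sums at most $h$.

A *loss* is a pair $(c,\Gamma)\in\mathbb N^\lambda\times\mathbb N$ with $\Gamma\le m\|c\|_1$. It subtracts from $h$ an unknown integer vector of total $\Gamma$ whose entries in block $i$ lie in $[0,c_i]$. Given a list $\mathcal L$ of losses, we call $h$ *robustly adequate* if every resulting supply is adequate. The rows may be filled after the losses are revealed. We use two special cases.

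- *Interval uncertainty* is a single loss. Slot $j$ of block $i$ has an available supply in $[h_j-c_i,h_j]$, and the total is known. The width is *common* if all $c_i$ are equal.
- A *self-scheduled load* of type $(A,r)$ is the loss whose vector $c$ is the indicator of $A$ and whose total is $r$. Its owner chooses the slots, and the operator serves the other loads from what remains.

### 3.2 A Necessary and Sufficient Condition

Let $H_i(t)$ be the sum of the $t$ smallest entries of $h$ in block $i$. For $y\in\{0,\dots,m\}^\lambda$, define

$$g_z(y)=\sum_{A,r}z_{A,r}\big[r-m|A|+y(A)\big]^+ .$$

The structure-tensor theorem of [1] states that $h$ is adequate if and only if $\sum_iH_i(y_i)\ge g_z(y)$ for all $y$. The indices in [1] are $k_i=m-y_i$. For arbitrary patterns the theorem is stated there with exact column sums; unrestricted rows of sum one absorb any surplus. We define the robust tensor by

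$$W(y)=\sum_iH_i(y_i)-\sum_{(c,\Gamma)\in\mathcal L}\min\{\Gamma,c\cdot y\}-g_z(y).$$

**Proposition 5.** *The supply $h$ is robustly adequate for $z$ if and only if $W\ge0$.*

**Proof.** By [1], a realized supply $h'$ is adequate exactly when $h'(U)\ge g_z(y)$ for all $U\subseteq[T]$, where $y_i$ counts the slots of $U$ in block $i$. The most that a loss can remove from $U$ is $\min\{\Gamma,c\cdot y\}$. Robust adequacy is therefore equivalent to

$$h(U)-\sum_{(c,\Gamma)\in\mathcal L}\min\{\Gamma,c\cdot y\}-g_z(y)\ge0\quad\text{for all }U. \tag{3}$$

Minimize over the sets $U$ with given block counts $y$. ∎

**Example 6.** Let $\lambda=2$, $m=1$ and $h=(1,1)$. This supply is adequate for two loads of types $(\{1\},1)$ and $(\{1,2\},1)$. If the second schedules itself, it may take the first slot. Accordingly, $W(1,0)=1-1-1<0$.

For fixed $h$ and $\mathcal L$, Proposition 5 and $z\ge0$ form a linear criterion of size $(m+1)^\lambda+O(T)$ for the demands.

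Without losses, size $O(T^2)$ suffices. Introduce the amount $f_{A,r,j}$ delivered to type $(A,r)$ in each slot $j$ of its window, and require

$$0\le f_{A,r,j}\le z_{A,r},\qquad\sum_jf_{A,r,j}=rz_{A,r},\qquad\sum_{A,r}f_{A,r,j}\le h_j .$$

Dividing these amounts equally among the loads of each type gives a fractional completion. Integrality of flows then gives a $(0,1)$-completion.

### 3.3 A Lower Bound on All Linear Criteria

One loss is enough to rule out such a reduction.

**Theorem 7.** *Fix $\lambda\ge4$ and allow all windows. For every large $m$, there are a supply $h$ and an interval uncertainty of common width such that every linear criterion for*

$$\{z: h\text{ is robustly adequate for }z\}$$

*has size at least $T^{e(\lambda-1)-o(1)}$.*

We prepare the proof with three lemmas. Fix $\mu\ge3$ and a sign $\epsilon\in\{1,-1\}$. A *pair function* on $\mathbb Z^\mu$ is an expression

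$$\Psi(x)=\sum_a\psi_a(x_a)+\sum_{a<b}\psi_{ab}(x_b+\epsilon x_a)$$

with bounded integer-valued components. Its *norm* is the sum of their supremum norms.

We first write pair functions into a tensor. Assume $[\lambda]\in\mathcal W$, let $L$ be a positive integer, and put

$$w=\lfloor m/(2\lambda)\rfloor,\qquad Q(y)=4L\sum_{A\in\mathcal W}y(A)^2 .$$

**Definition 8.** A *template with $\mu$ coordinates* consists of an instance $(h,\mathcal L,z^0)$ with tensor $W^0$, a set $\mathcal Y$ of nonzero indices, a sign $\epsilon$, and a map $x:\mathcal Y\to\mathbb Z^\mu$, such that:

1. The supply is nondecreasing within each block.
2. $W^0=Q$ on $\mathcal Y$, and $W^0\ge Q+2L$ at all other nonzero indices.
3. The image of $x$ contains $\{-w,\dots,w\}^\mu$.
4. On $\mathcal Y$, each $x_a$ and each $x_b+\epsilon x_a$ with $a<b$ equals $y(A)$ plus a constant, for some $A\in\mathcal W$.

The template is *steep* if $x_a=y_{i(a)}-w$ for distinct blocks with $\{i(a)\}\in\mathcal W$, and in these blocks $h$ starts at $4L$ or more and grows by at least $8L$ per slot.

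An instance *realizes* $\Psi$ if its tensor equals $\Psi(x(y))$ on $\mathcal Y$ and is at least $L$ at all other nonzero indices. Always $W(0)=0$.

**Lemma 9.** *Fix a template and a pair function $\Psi$ of norm at most $L$.*

*(a) For some demand $z$, the instance $(h,\mathcal L,z)$ realizes $\Psi$.*

*(b) Suppose that the template is steep. Let $\Psi'$ have norm at most $L$ and arise from $\Psi$ by adding to each $\psi_a$ a function $\chi_a$ with $\chi_a(-w)=0$. Then $(h',\mathcal L,z)$ realizes $\Psi'$ for some $h'\in\mathbb N^T$ that is nondecreasing within each block.*

**Proof.** (a) By property 4, we can write $\Psi(x(y))=\sum_A\varphi_A(y(A))$ on $\mathcal Y$, with $\sum_A\|\varphi_A\|_\infty\le L$. In a steep template, attach $\psi_a$ to the window $\{i(a)\}$.

For $A\ne[\lambda]$, put $\tilde\varphi_A=\varphi_A-\varphi_A(0)$. For the full window, put $\tilde\varphi_{[\lambda]}(0)=0$ and

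$$\tilde\varphi_{[\lambda]}(t)=\varphi_{[\lambda]}(t)+\sum_{A\ne[\lambda]}\varphi_A(0)\qquad(t\ge1).$$

These functions vanish at zero, are bounded in absolute value by $2L$, and give the same sum at every $y\ne0$.

Now $G_A(t)=4Lt^2-\tilde\varphi_A(t)$ has $G_A(0)=0$, $G_A(1)\ge0$, and second differences at least $8L-8L=0$. Hence, for $0\le t\le m|A|$,

$$G_A(t)=\sum_{j=0}^{m|A|-1}n_{A,j}[t-j]^+,$$

where $n_{A,0}=G_A(1)$ and the other $n_{A,j}$ are the second differences. Add $n_{A,j}$ loads of type $(A,m|A|-j)$ to $z^0$. For $y\ne0$, the new tensor is

$$W(y)=W^0(y)-Q(y)+\sum_A\varphi_A(y(A)), \tag{4}$$

and property 2 gives the claim.

(b) Add $\chi_a(t-w)-\chi_a(t-1-w)$ to the $t$th slot of block $i(a)$. Each change has absolute value at most $4L$, so the block stays nonnegative and nondecreasing. Thus $H_{i(a)}(t)$ changes by $\chi_a(t-w)$, and (4) holds with the components of $\Psi'$. ∎

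Next we encode the row indices of $M_q$ by $\mu$ integers.

**Definition 10.** A *code of length $p$* for a graph $G=(V,\mathcal E)$ gives, for each $q$, a map $s\mapsto x(s)$ from $[q]^V$ to $\mathbb Z^\mu$, with entries of absolute value $O(q^p)$, such that:

1. Some pair function $\Pi$ with $0/1$-valued components vanishes exactly on the codewords $x(s)$.
2. For each edge $uv$, one fixed number among the $x_a(s)$ and $x_b(s)+\epsilon x_a(s)$ determines $(s_u,s_v)$.

The code is *unary* if the numbers $x_a(s)$ suffice in property 2.

**Lemma 11.** *For every $\mu\ge3$ and either sign $\epsilon$, some graph has a haven of order $k\ge3$ and a code of length $p$ with $k/p=e(\mu)$.*

**Proof.** *1) The ratio $\mu/2$.* There is an explicit set of $\mu q$ nonnegative integers of size $O(\mu^2q^2)$ in which a sum of two elements determines the unordered pair [17]. Split it into $\mu$ lists of length $q$, and let $x_a$ be entry $s_a$ of list $a$. For $a\ne b$, both $x_b+x_a$ and $x_b-x_a$ determine $(s_a,s_b)$. Let $\Pi$ count the coordinates outside their lists. This is a code of length two for the complete graph $K_\mu$, which has a haven of order $\mu$.

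*2) A code with blank digits.* Put $D=\lceil\sqrt{\mu\ln\mu}\rceil$. It remains to treat the case $\mu-7D-3>\mu/2$. Use $p=\mu^D$ digit positions, indexed by the tuples $u\in[\mu]^D$ and numbered by $\nu(u)\in\{0,\dots,p-1\}$. Write $a\in u$ if $a$ occurs in $u$, and define

$$V=\{(a,u):a\notin u\},\qquad x_a(s)=\sum_{u:\,a\notin u}s_{a,u}(4q+1)^{\nu(u)} .$$

Thus $x_a$ is blank at every position that mentions $a$. Join distinct vertices $(a,u)$ and $(b,u')$ if $a=b$, or if $b\in u$ and $a\in u'$.

Expansions in base $4q+1$ with digits in $[-2q,2q]$ are unique. Hence $x_a$ determines all $s_{a,u}$. For an edge of the second kind with $a<b$, the digits of $x_b+\epsilon x_a$ at $u$ and $u'$ are $\epsilon s_{a,u}$ and $s_{b,u'}$. The set of codewords is a Cartesian product, so $\Pi$ can test each coordinate separately. We have a code of length $p$.

*3) Large vertex sets are adjacent.* Put $\gamma=(2D+1)p$. We claim that if $X,X'\subseteq V$ are disjoint and no edge joins them, then

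$$\min\{|X|,|X'|\}\le\gamma . \tag{5}$$

Call $a$ an *owner* of a set if the set contains some $(a,u)$. The sets $X$ and $X'$ have no common owner. Say that an owner $a$ of $X$ *misses* an owner $b$ of $X'$ if no $(a,u)\in X$ has $b\in u$, and define the reverse relation symmetrically. In every such pair at least one owner misses the other, since otherwise there is an edge.

An owner that misses more than $D$ owners has at most

$$p(1-D/\mu)^D\le p\exp(-D^2/\mu)\le p/\mu$$

vertices in its set. Such owners contribute at most $p$ vertices to either set. Let $\alpha$ and $\alpha'$ count the remaining owners of $X$ and $X'$. Counting pairs gives $\alpha\alpha'\le D(\alpha+\alpha')$, so $\min\{\alpha,\alpha'\}\le2D$. Each owner has at most $p$ vertices, which proves (5).

*4) The haven.* Put $k=(\mu-7D-3)p$. Since $|V|\ge(\mu-D)p$, deleting a set $S$ of fewer than $k$ vertices leaves more than $3\gamma$ vertices. If all remaining components had size at most $\gamma$, some union of them would have size in $(\gamma,2\gamma]$. This union and the rest would contradict (5).

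So some component has more than $\gamma$ vertices, and by (5) it is unique. Call it $\beta(S)$. Uniqueness gives $\beta(S')\subseteq\beta(S)$ for $S\subseteq S'$. ∎

**Example 12.** With $\mu=3$ and $D=1$, the construction has digit strings $x_1=(0,s_{12},s_{13})$ and $x_2=(s_{21},0,s_{23})$. Their sum reveals $s_{21}$ and $s_{12}$, as in the familiar embedding of matrix multiplication into convolution. In Lemma 11 only a fraction $O(\sqrt{\log\mu/\mu})$ of the digits is blank, yet enough pairs are revealed to give (5).

**Lemma 13.** *Fix $\lambda$ and $\mathcal W$. Suppose that templates with $\mu$ coordinates and sign $\epsilon$ exist for all $L$ and all large $m$. Let a graph have a haven of order $k\ge3$ and a code of length $p$ for this $\mu$ and $\epsilon$. Then, for a suitable $L$:*

*(a) With the template's $h$ and $\mathcal L$ fixed, every linear criterion for the robustly served demands has size at least $T^{k/p-o(1)}$.*

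*(b) If the template is steep and the code is unary, the same bound holds for the robustly adequate supplies, with $\mathcal L$ and a suitable demand fixed.*

**Proof.** Let $v$ denote the variable vector, which is $z$ in (a) and $h$ in (b). Let $n$ be its dimension and $\mathcal Z$ the set to be described. Put

$$\Delta=5nT,\qquad L=\Delta(2\mu^2+|\mathcal E|+3).$$

Choose $q=\Theta(m^{1/p})$ so that all codewords have $|x_a|<w$.

For a table $\theta$ and an edge $e=uu'$, define a function $\chi^\theta_e$ of the number that determines $(s_u,s_{u'})$. It equals one if $\theta_{u,s_u}$ and $\theta_{u',s_{u'}}$ label $e$ differently. It equals zero otherwise, including at values that no codeword produces. Put

$$\Psi_0=\Delta(2\Pi-1),\qquad\Psi_\theta=\Psi_0+\Delta\sum_{e\in\mathcal E}\chi_e^\theta,\qquad\Psi_*=\Psi_0+2\Delta\,\mathbf 1(|x_1|<w).$$

These pair functions have norm at most $L$ and are at least $\Delta$ away from the codewords. On codewords,

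$$\Psi_\theta(x(s))=\Delta\big(\delta(\theta[s])-1\big)\ge0,\qquad\Psi_*(x(s))=\Delta .$$

For (a), Lemma 9(a) gives demands $v_\theta$ and $v_*$ that realize $\Psi_\theta$ and $\Psi_*$. For (b), fix the demand given by Lemma 9(a) for $\Psi_0$, and obtain supplies $v_\theta$ and $v_*$ from Lemma 9(b). In both cases $v_\theta\in\mathcal Z$ by Proposition 5.

At $v_*$, every tensor entry with $y\ne0$ is at least $\Delta$. A unit change in one coordinate of $v$ changes an entry by at most $T$. Hence all integer points of $v_*+[0,5]^n$ lie in $\mathcal Z$.

For each $s$, choose $y\in\mathcal Y$ whose coordinate vector is the codeword $x(s)$. Let $U$ consist of the first $y_i$ slots of each block $i$, and let $\ell_s(v)$ be the left side of (3). This affine function is nonnegative on $\mathcal Z$. It equals $W(y)$ at $v_\theta$ and $v_*$, because their supplies are nondecreasing in each block. The coefficients of $v$ in $\ell_s$ have absolute value at most $T$, so $\ell_s\le2\Delta$ on the cube. Finally,

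$$\ell_s(v_\theta)+\Delta/2=\Delta\,M_q(s,\theta).$$

By Lemmas 2 and 4, a criterion of size $R$ has $R+1=\Omega((q/\log q)^k)$. ∎

**Proof of Theorem 7.** We construct a steep template with $\mu=\lambda-1$ and $\epsilon=1$. Put $\sigma=\|y\|_1$, $B=2^\lambda L$ and $P=T+1$. Since all windows are allowed,

$$Q(y)=B\Big(\sigma^2+\sum_iy_i^2\Big).$$

Give the $t$th slot of every block the supply $B(2t-1+m+P)$. Take $z^0=0$ and a single loss with $c_i=BP$ and $\Gamma=BPm$. Then

$$W^0-Q=B\big[(m+P)\sigma-P\min\{m,\sigma\}-\sigma^2\big]=\begin{cases}B\sigma(m-\sigma),&\sigma\le m,\\ B(\sigma-m)(P-\sigma),&\sigma\ge m.\end{cases}$$

This vanishes on $\mathcal Y=\{y:\sigma=m\}$ and is at least $B\ge2L$ at all other nonzero indices.

Put $x_a=y_a-w$ for $a<\lambda$. The windows $\{a\}$ and $\{a,b\}$ give property 4. Since $2w(\lambda-1)\le m$, the last block can complete every $x\in\{-w,\dots,w\}^\mu$ to a point of $\mathcal Y$. The supply starts above $4L$ and grows by $2B\ge8L$ per slot, so the template is steep. Lemmas 11 and 13(a) complete the proof. ∎

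## 4. Differentiated Energy Services

In the energy services of [1], each load has an arrival time and a deadline, so its window is a set of consecutive blocks. The template above uses nonconsecutive windows, and we now replace it.

### 4.1 Supply/Demand Matching

**Theorem 14.** *Fix $\lambda$ and let $\mathcal W$ consist of the consecutive windows. For every large $m$, there are $h$ and $\mathcal L$ for which every linear criterion for the robustly served demands has size at least:*

*(a) $T^{e(\lambda)-o(1)}$, where $\lambda\ge3$ and $\mathcal L$ consists of self-scheduled loads with consecutive windows;*

*(b) $T^{e(\lceil\lambda/2\rceil-1)-o(1)}$, where $\lambda\ge7$ and $\mathcal L$ is an interval uncertainty whose width may depend on the block.*

**Proof.** By Lemmas 11 and 13(a), it suffices to construct templates. Both have $\epsilon=-1$. Write $Y_i=y_1+\dots+y_i$ and $Y_0=0$.

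(a) Comparing successive differences shows that, for integers $0\le t\le N$,

$$t^2=(2N-1)t-2\sum_{r=1}^{N-1}\min\{r,t\}.$$

For each window $A$, add $4L(2m|A|-1)$ units of supply to each of its slots. Also add $8L$ self-scheduled loads of each type $(A,r)$ with $1\le r<m|A|$. With $z^0=0$, the identity gives $W^0=Q$ everywhere.

Let $\mathcal Y$ contain all nonzero indices, and put $x_a=Y_a-2wa$ for $a\in[\lambda]$. The windows $\{1,\dots,a\}$ and $\{a+1,\dots,b\}$ give property 4. Any $x\in\{-w,\dots,w\}^\lambda$ is attained at $y_i=2w+x_i-x_{i-1}\in[0,m]$, where $x_0=0$.

(b) Let $\mathcal Y$ be defined by

$$y_{2a-1}+y_{2a}=m\quad(2a\le\lambda),\qquad\sum_{i\text{ odd}}y_i=m .$$

All left sides lie in $[0,T]$. Treating them as digits in base $T+1$ combines the system into one equivalent equation $\tilde c\cdot y=K$, with $\tilde c\in\mathbb N^\lambda$ and $K>0$.

On $\mathcal Y$, we have $Y_i=im/2$ for even $i$ and $Y_i=(i-1)m/2+y_i$ for odd $i$. In particular, $\sum_iY_i$ is constant there. Moreover,

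$$Q=4L\sum_{0\le i<j\le\lambda}(Y_j-Y_i)^2=4L\Big[(\lambda+1)\sum_iY_i^2-\Big(\sum_iY_i\Big)^2\Big].$$

Hence $Q$ agrees on $\mathcal Y$ with $\tilde Q(y)=C_0+\sum_iq_i(y_i)$, where $C_0$ is an integer, $q_i=0$ for even $i$, and

$$q_i(t)=4L(\lambda+1)\big(t^2+(i-1)mt\big)\quad\text{for odd }i.$$

Choose an integer $B\ge2L+\max_y|Q-\tilde Q|$ such that $C=C_0+BK\ge0$. Give the $t$th slot of block $i$ the supply $q_i(t)-q_i(t-1)+B\tilde c_i+C$. Take the loss $(2B\tilde c,2BK)$, which is admissible because $\mathcal Y$ is nonempty. Let $z^0$ consist of $C$ loads of type $([\lambda],T-1)$, so that $g_{z^0}(y)=C[\|y\|_1-1]^+$. For $y\ne0$,

$$W^0(y)=\sum_iq_i(y_i)+C+B\big(\tilde c\cdot y-2\min\{K,\tilde c\cdot y\}\big)=\tilde Q(y)+B\,|\tilde c\cdot y-K| .$$

This proves property 2.

Put $x_a=y_{2a-1}-w$ for $a\le\mu=\lceil\lambda/2\rceil-1$. The windows $\{2a-1\}$ and $\{2a,\dots,2b-1\}$ give property 4. Given $x\in\{-w,\dots,w\}^\mu$, the equations of $\mathcal Y$ determine values in $[0,m]$ for the last odd block and all even blocks. In odd blocks the supply starts above $4L$ and grows by $8L(\lambda+1)$ per slot, and in even blocks it is constant. We have a steep template. ∎

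In Theorems 7 and 14(a), the supplies, loss parameters and number of losses are $O(T^4)$. In Theorem 14(b), they can be taken to be $T^{O(\lambda)}$.

The construction also limits general algorithms.

**Corollary 15.** *With consecutive windows, self-scheduled loads and $\lambda$ part of the input, robust adequacy is coNP-complete even for unary data. Unless $\mathrm{FPT}=\mathrm W[1]$, it cannot be decided in time $f(\lambda)$ times a fixed polynomial in the input size, for any computable $f$.*

**Proof.** A negative tensor entry certifies inadequacy. For hardness, take a graph with $\lambda$ color classes of $q$ vertices each. Deciding whether it has a clique with one vertex in each class is NP-hard, and W[1]-hard in $\lambda$ [18].

Use the Sidon code with $\mu=\lambda$, where $s_a$ selects a vertex of class $a$. Let $\Psi$ be $\Pi-1$ plus one term for each pair $a<b$. This term is one if $x_b-x_a$ encodes a nonadjacent pair from these classes, and zero otherwise. Then $\Psi$ takes a negative value exactly when the clique exists. Realize it in the template of Theorem 14(a), with $L=2\lambda^2$ and $m=O(\lambda^3q^2)$ large enough for all codewords. The instance has size polynomial in $\lambda$ and $q$. ∎

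### 4.2 Minimum Purchase Profile

In the minimum purchase problem of [1], the demand is fixed and the supply is chosen. With no initial supply, the feasible region of its robust version is the set of robustly adequate $h$. Since

$$H_i(t)=\max_{u\in\mathbb R}\Big(tu-\sum_{j\text{ in block }i}[u-h_j]^+\Big),$$

Proposition 5 gives a linear criterion of size $(m+1)^\lambda+O(T^2)$. Here too the exponent must grow linearly with $\lambda$.

**Theorem 16.** *Fix $\lambda$. For every large $m$, there are a demand and an interval uncertainty such that every linear criterion for the robustly adequate supplies has size at least $T^{\mu/4-o(1)}$, where:*

*(a) $\mu=\lambda-1$, for $\lambda\ge4$, arbitrary windows and a common width;*

*(b) $\mu=\lceil\lambda/2\rceil-1$, for $\lambda\ge7$, consecutive windows and block-dependent widths.*

**Proof.** The templates of Theorems 7 and 14(b) are steep. By Lemma 13(b), it suffices to find a unary code of length $\mu$ for a graph with a haven of order $\lceil\mu^2/4\rceil\ge3$. We use the line graph of $K_\mu$.

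Delete a set $S$ of fewer than $\mu^2/4$ edges from $K_\mu$. Some component has more than $\mu/2$ vertices, since otherwise every vertex has lost at least $\mu/2$ edges. This component is unique, and it can only shrink as $S$ grows. Its edge set defines the required haven.

Use base $4q+1$ again. For $a<b$, place the digit $s_{ab}$ in $x_a$ and the digit $-\epsilon s_{ab}$ in $x_b$, both at position $(a+b)\bmod\mu$. Leave unused positions zero. The edges at a vertex $a$ occupy distinct positions, so $x_a$ determines all their values. This gives property 2 of a unary code.

For property 1, let the one-coordinate components of $\Pi$ test that each $x_a$ has digits in the prescribed ranges. Let the component for $a<b$ test that $x_b+\epsilon x_a$ has digit zero at position $(a+b)\bmod\mu$. All tests pass exactly on the codewords. ∎

## 5. Conclusions and Future Work

For a known supply, flows replace the structure tensor by a linear system of quadratic size. Under uncertainty the tensor remains exact, and in the settings of Theorems 7 and 14(a) no linear criterion improves its worst-case exponent by more than $O(\sqrt{\lambda\log\lambda})$.

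Several gaps remain. The bounds are asymptotic in $T$, with constants that depend heavily on $\lambda$, and $e(\mu)=\mu/2$ for $3\le\mu\le1000$. We do not determine the exact exponent for any order covered by our theorems. In Theorems 14(b) and 16, the upper and lower exponents differ by a constant factor. Finally, our templates do not cover consecutive windows with intervals of a common width. It would be useful to know whether that case admits a much smaller criterion.
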